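# Spectral Clustering on a Budget, via One Random Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shamir and Tishby showed that the second Laplacian eigenvector of a similarity matrix can be approximated from a small uniform sample of its entries. We give a short, self-contained proof of their bound, with the same constant and an improved lower-order term. The proof follows a single random eigenvalue of the error matrix when one sampled entry is swapped for an unsampled one. Beyond the spectral theorem and Markov's inequality, it needs only elementary calculations.

## 1 Introduction

Spectral clustering splits $n$ objects into two groups according to the second eigenvector of a Laplacian built from their pairwise similarities. When similarities are expensive, one may only be able to afford $b\ll n^2$ of them. The main theorem of Shamir and Tishby [10] bounds the eigenvector error incurred by choosing these $b$ entries uniformly at random. If the eigengap is of order $n$, a nearly linear budget is enough.

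A proof must handle two difficulties: the sampling error is a sum of non-commuting matrices, and the fixed budget makes the summands dependent. We deal with both through one construction. Swapping a sampled entry for an unsampled one turns a random eigenvalue $\alpha$ of the error matrix into another one, $\beta$. Parseval's identity gives the first two moments of $\alpha-\beta$, and these imply a tail bound for $\alpha$. No comparison with independent sampling is made, and no matrix concentration or trace inequality is invoked.

### 1.1 Related Work

The argument in [10] treats degrees and off-diagonal entries separately. It adapts Bernstein's inequality and Vu's enumeration of closed walks [12] to negatively dependent variables, and then applies the Davis–Kahan theorem.

The shortest alternative we know combines Tropp's matrix tail bounds [11] with Hoeffding's comparison between sampling with and without replacement, in the form given by Gross and Nesme [6]. Fetaya, Shamir and Ullman [5] use this combination for a related clustering guarantee. That route places the work in the cited results: Lieb's concavity theorem (or, following [1], the Golden–Thompson inequality), the convexity of the trace exponential, and a coupling of the two sampling schemes. Our proof needs none of them.

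The closest work is that of Mackey, Jordan, Chen, Farrell and Tropp [8], who extend Chatterjee's method of exchangeable pairs [3] to matrices. They cover sampling without replacement as a case of combinatorial sums, which are revisited in [4]. We owe the use of a random swap to this line of work, and Eq. (7) below, rewritten with traces, is an instance of their Lemma 3.7. Our argument is simpler in two respects. First, we construct an exchangeable pair of *real numbers*, so Chatterjee's scalar argument applies unchanged. Second, we estimate the variance only at an eigenvector, where the cross term caused by sampling without replacement has a favorable sign and can be dropped. This step is not valid in the semidefinite order used in [8, Theorem 4.1].

These two points make up Lemma 1, which is our contribution. Weighting pairs of eigenvectors by their squared inner products is itself a classical device [7, 9]. Lemma 2 is a version of [3, Theorem 1.5], and Lemma 3 is a known form of the Davis–Kahan bound [13, 14]. We prove all three in full.

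## 2 Setting and Notation

Let $A$ be a symmetric $n\times n$ matrix with entries $a_{i,j}\in[0,1]$, where $n\ge3$. Its Laplacian is $L=D-A$, with $D$ the diagonal matrix of row sums. The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$, and we assume that $\gamma=\lambda_3-\lambda_2$ is positive. Norms are Euclidean for vectors and spectral for matrices.

As in [10], the first eigenvector of a Laplacian is always taken to be constant. A *second eigenvector* is then a unit vector minimizing the Laplacian's quadratic form on $\mathbf 1^\perp$. We write $\mathbf v_2$ for that of $L$.

There are $N=\binom n2$ pairs $g=\{i,j\}$. Let $L_g$ be the symmetric matrix with $\mathbf x^\top L_g\mathbf x=a_{i,j}(x_i-x_j)^2$, so that $L=\sum_gL_g$. Since $0\le a_{i,j}\le1$,

$$
\|L_g\mathbf x\|^2\le2\,\mathbf x^\top L_g\mathbf x,
\qquad
\mathbf x^\top L\mathbf x\le\sum_{i<j}(x_i-x_j)^2\le n\|\mathbf x\|^2. \tag{1}
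$$

In particular, $\gamma\le n$. Given a budget $1\le b<N$, put $p=b/N$ and $q=1-p$. For a set $S$ of $b$ pairs, define

$$
L_S=\sum_{g\in S}L_g,\qquad X_S=L_S-pL.
$$

A random pair $(\alpha,\beta)$ is *exchangeable* if it has the same distribution as $(\beta,\alpha)$.

## 3 Results

The diagonal of a similarity matrix does not affect its Laplacian, so the randomized algorithm of [10] can be written as follows.

> **Algorithm 1** (Shamir and Tishby)
>
> Query a uniformly random set $S$ of $b$ pairs.
>
> Output a second eigenvector $\tilde{\mathbf v}_2$ of $L_S$.

**Theorem 1.** *Let $1\le b<N$, $\delta\in(0,1)$ and $\ell=\log(4n/\delta)$. With probability at least $1-\delta$, the error $\min\{\|\tilde{\mathbf v}_2-\mathbf v_2\|,\|\tilde{\mathbf v}_2+\mathbf v_2\|\}$ is at most*

$$
\frac{4}{\lambda_3-\lambda_2}\left(\frac{n^2}{2\sqrt2\,b}\,\ell+\sqrt{\frac{n^3}{b}\,\ell}\right), \tag{2}
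$$

*and also at most*

$$
\frac{4}{\lambda_3-\lambda_2}\left(\sqrt[3]{\frac{n^5}{b^2}}\;\ell+\sqrt{\frac{n^3}{b}\,\ell}\right). \tag{3}
$$

Eq. (3) is the bound of [10, Theorem 1], without the assumption $b\le n(n-1)/4$. For $b\ge sn\ell^{3/2}$ it yields

$$
\frac{4n}{\lambda_3-\lambda_2}\left(s^{-2/3}+s^{-1/2}\ell^{-1/4}\right).
$$

This special case is printed in [10] with $\ell^{-1/2}$ in place of $\ell^{-1/4}$, apparently through a slip in the substitution. The appendix shows that the printed version follows from Eq. (2) when $s\le\ell^{3/2}$, hence for every constant $s$ once $n$ is large, and that it is false for unrestricted $s$.

The proof rests on the following experiment. For every set $S$ of $b$ pairs, fix an orthonormal eigenbasis $B_S$ of $X_S$.

1. Draw $S$ uniformly. Draw $g\in S$ and $h\notin S$ uniformly and independently, and let $T=(S\setminus\{g\})\cup\{h\}$.
2. Draw $(\mathbf x,\mathbf y)\in B_S\times B_T$ with probability $\langle\mathbf x,\mathbf y\rangle^2/n$.
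3. Let $\alpha,\beta$ be the corresponding eigenvalues: $X_S\mathbf x=\alpha\mathbf x$ and $X_T\mathbf y=\beta\mathbf y$.

Since $\sum_{\mathbf y\in B_T}\langle\mathbf x,\mathbf y\rangle^2=1$, step 2 defines a probability distribution, and $\mathbf x$ is uniform on $B_S$ given $(S,g,h)$. Thus $\alpha$ is a uniformly chosen eigenvalue of $X_S$, and for every $t$,

$$
\Pr(\|X_S\|>t)\le n\Pr(|\alpha|>t). \tag{4}
$$

Moreover, $(\alpha,\beta)$ is exchangeable, because $(S,T)$ is exchangeable and step 2 is symmetric.

Lemma 1 controls two moments of $\alpha-\beta$, Lemma 2 converts them into a tail bound, and Lemma 3 passes from $\|X_S\|$ to the eigenvector error.

**Lemma 1.** *With $m=Npq$,*

$$
m\,\mathbb E[\alpha-\beta\mid\alpha]=\alpha,
\qquad
\frac m2\,\mathbb E[(\alpha-\beta)^2\mid\alpha]\le2pn+(q-p)\alpha .
$$

*Proof.* It suffices to prove both claims conditionally on $(S,\mathbf x)$, and all expectations in this proof are conditioned in this way. The pairs $g,h$ remain uniform and independent. Given them, $\mathbf y$ has probability $\langle\mathbf x,\mathbf y\rangle^2$. Since $X_S-X_T=L_g-L_h$, we have

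$$
(\alpha-\beta)\langle\mathbf x,\mathbf y\rangle=\langle(L_g-L_h)\mathbf x,\mathbf y\rangle .
$$

Parseval's identity in the basis $B_T$ therefore gives

$$
\mathbb E[\alpha-\beta]=\mathbb E\,\mathbf x^\top(L_g-L_h)\mathbf x,
\qquad
\mathbb E[(\alpha-\beta)^2]=\mathbb E\|L_g\mathbf x-L_h\mathbf x\|^2. \tag{5}
$$

The matrices $P=\mathbb EL_g=L_S/b$ and $Q=\mathbb EL_h=(L-L_S)/(N-b)$ are positive semidefinite, and

$$
mP=pqL+qX_S,\qquad mQ=pqL-pX_S. \tag{6}
$$

Hence $m(P-Q)\mathbf x=\alpha\mathbf x$, which together with Eq. (5) proves the first claim. It also shows that

$$
\langle P\mathbf x,Q\mathbf x\rangle
=\|Q\mathbf x\|^2+\frac\alpha m\,\mathbf x^\top Q\mathbf x
=\|P\mathbf x\|^2-\frac\alpha m\,\mathbf x^\top P\mathbf x .
$$

Whatever the sign of $\alpha$, one of these two expressions is a sum of nonnegative terms, so $\langle P\mathbf x,Q\mathbf x\rangle\ge0$. Expanding the square in Eq. (5) and using Eq. (1),

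$$
\mathbb E[(\alpha-\beta)^2]
=\mathbb E\|L_g\mathbf x\|^2+\mathbb E\|L_h\mathbf x\|^2-2\langle P\mathbf x,Q\mathbf x\rangle
\le2\,\mathbf x^\top(P+Q)\mathbf x .
$$

Finally, Eqs. (6) and (1) give $m\,\mathbf x^\top(P+Q)\mathbf x=2pq\,\mathbf x^\top L\mathbf x+(q-p)\alpha\le2pn+(q-p)\alpha$. □

**Lemma 2.** *Let $(\alpha,\beta)$ be an exchangeable pair of real random variables taking finitely many values. Suppose that for some $m,V>0$ and $r\in[-1,1]$,*

$$
m\,\mathbb E[\alpha-\beta\mid\alpha]=\alpha,
\qquad
\frac m2\,\mathbb E[(\alpha-\beta)^2\mid\alpha]\le V+r\alpha .
$$

*Then $\Pr(|\alpha|>\sqrt{2V\ell}+\ell)\le2e^{-\ell}$ for every $\ell>0$.*

*Proof.* For $0\le\theta<1$, let $\phi(\theta)=\mathbb Ee^{\theta\alpha}$. Then

$$
\begin{aligned}
\phi'(\theta)=m\,\mathbb E[(\alpha-\beta)e^{\theta\alpha}]
&=\frac m2\,\mathbb E[(\alpha-\beta)(e^{\theta\alpha}-e^{\theta\beta})]\\
&\le\frac{m\theta}4\,\mathbb E[(\alpha-\beta)^2(e^{\theta\alpha}+e^{\theta\beta})]
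=\frac{m\theta}2\,\mathbb E[(\alpha-\beta)^2e^{\theta\alpha}].
\end{aligned} \tag{7}
$$

The first equality uses the first hypothesis, and the other two use exchangeability. The inequality is the trapezoid bound $|e^u-e^v|\le|u-v|(e^u+e^v)/2$.

The second hypothesis now gives $\phi'\le\theta(V\phi+r\phi')$, so

$$
(\log\phi)'(\theta)\le\frac{V\theta}{1-r\theta}\le\frac{V\theta}{1-\theta},
\qquad\text{and hence}\qquad
\log\phi(\theta)\le\frac{V\theta^2}{2(1-\theta)} .
$$

By Markov's inequality, for $0<\theta<1$,

$$
\Pr\left(\alpha>\frac{V\theta}{2(1-\theta)}+\frac\ell\theta\right)\le e^{-\ell}.
$$

When $1/\theta=1+\sqrt{V/(2\ell)}$, the threshold equals $\sqrt{2V\ell}+\ell$. For the lower tail, apply the same argument to $(-\alpha,-\beta)$ and $-r$. □

**Lemma 3.** *Let $E$ be symmetric, and let $\mathbf w$ minimize $\mathbf w^\top(L+E)\mathbf w$ over unit vectors in $\mathbf 1^\perp$, with its sign chosen so that $\langle\mathbf w,\mathbf v_2\rangle\ge0$. Then $\|\mathbf w-\mathbf v_2\|\le2\sqrt2\,\|E\|/\gamma$.*

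*Proof.* Write $\mathbf v=\mathbf v_2$ and $\sigma=\sqrt{1-\langle\mathbf w,\mathbf v\rangle^2}$, so that $\|\mathbf v-\mathbf w\|\,\|\mathbf v+\mathbf w\|=2\sigma$. Expanding $\mathbf w$ in an eigenbasis of $L$, and then using its minimality, we get

$$
\gamma\sigma^2
\le\mathbf w^\top L\mathbf w-\mathbf v^\top L\mathbf v
\le\mathbf v^\top E\mathbf v-\mathbf w^\top E\mathbf w
=(\mathbf v-\mathbf w)^\top E(\mathbf v+\mathbf w)
\le2\sigma\|E\| .
$$

Thus $\sigma\le2\|E\|/\gamma$. Since $\|\mathbf v+\mathbf w\|\ge\sqrt2$, we also have $\|\mathbf v-\mathbf w\|\le\sqrt2\,\sigma$. □

*Proof of Thm. 1.* By Lemma 1, we may apply Lemma 2 with $V=2pn$ and $r=q-p$. Together with Eq. (4), this gives

$$
\|X_S\|\le2\sqrt{pn\ell}+\ell,
$$

except with probability at most $2ne^{-\ell}\le\delta$. Apply Lemma 3 with $E=X_S/p$, for which $L+E=L_S/p$. As $1/p\le n^2/(2b)$, the error is at most

$$
\frac{2\sqrt2}{\gamma}\left(\frac\ell p+2\sqrt{\frac{n\ell}p}\right)
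\le\frac4\gamma\left(\frac{n^2\ell}{2\sqrt2\,b}+\sqrt{\frac{n^3\ell}b}\right),
$$

which is Eq. (2). If $b\ge n$, then $n^2/b\le\sqrt[3]{n^5/b^2}$, and Eq. (3) follows. If $b<n$, then Eq. (3) exceeds $4$, because $\gamma\le n$ and $\ell>1$, whereas the error never exceeds $\sqrt2$. □

## Appendix: The Special Case Printed in [10]

This appendix is not used in the proof of Thm. 1. For $b\ge sn\ell^{3/2}$, the bound printed in [10] is

$$
\frac{4n}\gamma\left(s^{-2/3}+(s\ell)^{-1/2}\right). \tag{8}
$$

**It holds for $s\le\ell^{3/2}$.** For $s<1$ it exceeds $4$ and is trivial. For $1\le s\le\ell^{3/2}$, Eq. (2) is at most $(4n/\gamma)(s^{-1}\ell^{-1/2}+s^{-1/2}\ell^{-1/4})$. The two terms in parentheses are at most $(s\ell)^{-1/2}$ and $s^{-2/3}$, respectively.

**It fails for unrestricted $s$.** Let $n\to\infty$ through multiples of $4$, with $b=N/2$, $\delta=1/2$ and $s=b/(n\ell^{3/2})$. Take two equal clusters, with similarity $1$ within them and $1-\eta$ between them, where $\eta=n^{-1/2}\log^{1/3}n$. Then $\lambda_2=(1-\eta)n$, $\gamma=\eta n/2$, and $\mathbf v_2$ equals $\pm n^{-1/2}$ according to the cluster. With these values, Eq. (8) tends to $0$.

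With probability tending to $1$, the random graph $G(n,1/2)$ has a vertex $i$ of degree at most $(n-\sqrt{n\log n})/2$ [2, Chapter 3]. The same holds for the graph $S$, since this property survives edge deletion and $G(n,1/2)$ has at least $N/2$ edges with probability at least $1/2$. Testing $L_S$ on the projection of the $i$-th coordinate vector onto $\mathbf 1^\perp$, we see that its second eigenvalue $\tilde\lambda_2$ is at most $n/(n-1)$ times this degree. Hence

$$
\lambda_2/2-\tilde\lambda_2\ge\left(\tfrac12-o(1)\right)\sqrt{n\log n}.
$$

Each coordinate of $X_S\mathbf v_2$ is $\pm2(1-\eta)/\sqrt n$ times a centered hypergeometric variable of variance at most $n/8$, so $\mathbb E\|X_S\mathbf v_2\|^2\le n/2$. The identity

$$
(\tilde\lambda_2-\lambda_2/2)\langle\tilde{\mathbf v}_2,\mathbf v_2\rangle=\tilde{\mathbf v}_2^\top X_S\mathbf v_2
$$

now shows that $\langle\tilde{\mathbf v}_2,\mathbf v_2\rangle\to0$ in probability. The error therefore tends to $\sqrt2$ in probability, and Eq. (8) fails.
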